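# Penalty-Free Neural Networks of Polynomial Size for a Class of Quasilinear Dirichlet Problems on Complex Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trial functions $g+\ell N$, where $\ell$ is a length factor and $N$ is a neural network, for the Dirichlet problem $-\nabla\cdot(\rho(|\nabla u|)\nabla u)+h(u)=f$ on a bounded open set in $\mathbb R^d$. No regularity of the boundary is assumed. The equation is uniformly elliptic and strongly monotone, with a regular diffusion law. The data and the length factor must be approximable by Lipschitz networks of polynomial size, and the length factor must satisfy a Hardy-type condition. We prove that a network with ReLU and square activations, of size polynomial in $d$ and $1/\varepsilon$, then gives exact boundary values and error $\varepsilon$ in the volume-normalized $H^1$ norm. On every bounded open set, the solution of $-\Delta w+w=1$ satisfies the Hardy-type condition. Thus the whole nonlinear class is free of the curse of dimensionality, in this sense, whenever this one linear problem is. The proof uses a preconditioner built from random slices of fixed dimension, whose condition number is bounded independently of both dimension and geometry.

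**Keywords:** Deep neural network; Penalty-free method; Quasilinear elliptic equation; Complex geometry; Curse of dimensionality

## 1. Introduction

Neural network solvers are most attractive where meshes are hard to build: in high dimension and on complicated domains. The deep Ritz method [2] minimizes an energy and imposes Dirichlet data by a penalty. An older idea is to build these data into the trial function [3]. The PFNN method of Sheng and Yang [1] minimizes the energy over functions $g+\ell N$, where the length factor $\ell$ vanishes on the essential boundary. Their experiments include nonlinear equations on the Koch snowflake and on a cube of dimension 100. Their convergence theorem gives no rate, and so leaves open whether a small network can handle nonlinearity, geometry and dimension together.

Existing theory treats these difficulties separately. Polynomial size bounds hold for the linear Poisson equation under geometric conditions on the domain [4, 5], and for semilinear heat equations without a boundary [6, 7]. For a nonlinear principal part, the closest result we know concerns the cube, and the exponent of $d$ in it grows with the accuracy [9].

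We prove a polynomial bound for Dirichlet problems in the uniformly elliptic, strongly monotone part of the class studied in [1]. The precise conditions are (i)–(iv) of Section 3. Suppose that the data and $\ell$ have network approximations of polynomial size and Lipschitz constant, and that $\ell$ satisfies the Hardy-type condition (3). Then some network $N$ of polynomial size satisfies $\|u-g-\ell N\|_{H^1}\le\varepsilon$ (Theorem 1). Every bounded open set has a canonical length factor satisfying (3), the solution $w\in H^1_0$ of $-\Delta w+w=1$. Consequently the geometry matters only through the approximability of $w$ (Corollary 1).

Section 2 describes the trial space, and Section 3 contains the analysis. Related work is discussed in Section 4, examples are given in Section 5, and Section 6 concludes.

## 2. The penalty-free trial space

Let $\Omega\subset\mathbb R^d$ be a nonempty bounded open set. Consider
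$$-\nabla\cdot a(\nabla u)+h(u)=f\ \text{ in }\Omega,\qquad u-g\in H_0^1(\Omega),\qquad a(z)=\rho(|z|)z. \tag{1}$$
Functions on $\Omega$, including $g$ and $\nabla g$, are extended by zero. Integrals in $x$ are taken over $\mathbb R^d$ with respect to $dx/|\Omega|$. The resulting $L^2$ and $H^1$ norms are written $\|\cdot\|$ and $\|\cdot\|_1$.

A *network* is a finite sequence of neurons, each applying $t\mapsto t_+$ or $t\mapsto t^2$ to an affine function of the inputs and of earlier neurons. Its outputs are affine functions of the same quantities, and its *size* is the number of neurons. Products, maxima and minima are computed exactly at bounded cost. Fix $\Lambda\ge2$ and $L\ge\max(d,2)$.

**Definition 1.** A function $\phi$ is *representable* in $L^2$, or in $H^1$, if $|\phi|\le L$ and, for each $\delta\in(0,1)$, some network with size and Lipschitz constant at most $(L/\delta)^\Lambda$ is within $\delta$ of $\phi$ in that norm.

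If $\phi$ is representable in $H^1$, then every bounded function $e$ satisfies
$$\|e\nabla\phi\|\le (L/\delta)^\Lambda\|e\|+\delta\|e\|_\infty . \tag{2}$$

**Definition 2.** A length factor $\ell\in H_0^1(\Omega)$ is *admissible* if $0<\ell\le1$ a.e. in $\Omega$ and
$$\|v\nabla\ell/\ell\|\le\Lambda\|v\|_1,\qquad \int_\Omega|v|\,\ell^{-1/\Lambda}\le L\|v\|_1\qquad\text{for all }v\in H_0^1(\Omega). \tag{3}$$

For positive, locally Lipschitz $\ell$ and $v\in C_c^\infty(\Omega)$, expanding $|\nabla v-v\nabla\ell/(2\ell)|^2$ gives
$$\|\nabla v\|^2\ge\tfrac14\|v\nabla\ell/\ell\|^2+\tfrac12\langle-\Delta\ell,v^2/\ell\rangle .$$
So the first inequality in (3) holds whenever $\ell$ is superharmonic. Now let
$$-\Delta w+w=1\ \text{ in }\Omega,\qquad w\in H_0^1(\Omega). \tag{4}$$
Then $0<w\le1$ and $\|v\|_1^2\ge\frac14\|v\nabla w/w\|^2+\frac12\int v^2/w$, as in [12]. Hence $w$ is admissible on every bounded open set.

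## 3. Theoretical analysis

We make the following assumptions.

**(i)** $\rho\in C^2(0,\infty)$. Both $\rho$ and $\rho+s\rho'$ take values in $[1/\Lambda,\Lambda]$. Moreover $|s^2\rho''|\le\Lambda$ and $|s\rho'|\le\Lambda\min(s,1/s)^{1/\Lambda}$.

**(ii)** $h(0)=0$, and all difference quotients of $h$ lie in $[1/\Lambda,\Lambda]$.

**(iii)** $\Omega\subset[-L,L]^d$ and $g\in H^1(\Omega)$. The functions $f,g,\partial_1g,\dots,\partial_dg$ are representable in $L^2$.

**(iv)** $\ell$ is admissible and representable in $H^1$.

Fix $\varepsilon\in(0,1)$. Constants $c,C$ depend only on $\Lambda$. A quantity is *polynomial* if it is at most $(L/\varepsilon)^C$. The letter $B$ denotes polynomial bounds that depend only on parameters already chosen. An error is *negligible* if polynomial choices of the remaining parameters make it smaller than any prescribed inverse polynomial.

We first move the problem to the whole space and construct an iteration with a uniform contraction rate. We then show that each iteration multiplies the cost of a network by a bounded factor.

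### 3.1. Reduction to the whole space

The maximum principle gives $|u|\le\Lambda L$. Replace $h$ by a piecewise linear interpolant $\tilde h$ on this range, extended so that (ii) holds. Replace $f,g,\nabla g$ by networks $\tilde f,\tilde g,b$. After clipping and soft thresholding, these networks are bounded and their supports have polynomial measure. Put
$$\mathcal F(v)=-\nabla\cdot a(\nabla v+b)+\tilde h(v+\tilde g)-\tilde f .$$
This operator is Lipschitz and strongly monotone on $H^1(\mathbb R^d)$, and $\mathcal F(0)$ has polynomial $L^2$ and $L^\infty$ norms. Let $v\in H_0^1(\Omega)$ solve $\mathcal F(v)=0$ in $\Omega$. We fix the approximations so that $\|u-g-v\|_1\le\varepsilon/2$.

**Lemma 1.** (a) There is $\gamma=\gamma(\Lambda)>0$ such that $\|\theta(\ell)v\|_1\le B\delta^\gamma$ whenever $0<\delta<1$ and $\theta$ is Lipschitz with $|\theta(s)|+|s\theta'(s)|\le C(1+s/\delta)^{-1}$ on $[0,1]$.

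(b) There is a network $\omega\ge1$, of polynomial size, supremum and Lipschitz constant, for which the solution $\hat v\in H^1(\mathbb R^d)$ of
$$\mathcal F(\hat v)+(\omega^2-1)\hat v=0 \tag{5}$$
has negligible distance $\|\hat v-v\|_1$. Moreover $\|\hat v\|_\infty\le B$ independently of $\omega$, and $\|\hat v\|_{H^2}$ is polynomial.

***Proof*** Testing the equations with their solutions, and with truncations of them, bounds $v$ and $\hat v$ in $H^1\cap L^\infty$ and $\omega\hat v$ in $L^2$. These bounds do not depend on $\omega$. Difference quotients give the $H^2$ bound.

(a) Put $\psi=(\ell+\delta)^{-\gamma}$, $X^2=\|\psi\nabla v\|^2+\|\psi v\|^2$ and $Y=\|\psi v\nabla\ell/\ell\|$. Applying (3) to $\psi v$ gives $Y\le\Lambda(X+\gamma Y)$. Testing the equation with $\psi^2v$ gives
$$X^2/\Lambda\le2\Lambda\gamma XY+B\int_\Omega|v|\ell^{-2\gamma}.$$
For $\gamma=\Lambda^{-3}/8$ we obtain $X+Y\le B$. The claim follows because $(1+\ell/\delta)^{-1}\le\delta^\gamma\psi$.

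(b) Let $\chi(s)=\min((s-1)_+,1)$. By (a), we may fix $\delta$ so that $v_\delta=\chi(\ell/\delta)v$ is as close to $v$ as required. Put
$$\omega=1+K\big(1-\chi(4\tilde\ell/\delta)\big),\qquad \theta=1-\chi(16\ell/\delta).$$
Here $K$ is large, and the network $\tilde\ell\approx\ell$ is chosen after $K$.

Outside the negligible set $\{|\tilde\ell-\ell|>\delta/8\}$, we have $\omega=1$ where $v_\delta\ne0$, and $\omega=1+K$ where $\ell\le\delta/8$. Therefore $\int(\omega^2-1)v_\delta^2$ and $\|\hat v1_{\{\ell\le\delta/8\}}\|$ are negligible. By (2), so is $\|\hat v\nabla\theta\|$. Testing (5) with $\theta^2\hat v$ gives
$$\|\theta\nabla\hat v\|^2\le C\|\hat v\nabla\theta\|^2+B\|\theta\hat v\|,$$
so $\|\theta\hat v\|_1$ is negligible.

Finally, test (5) with $\hat v-v_\delta$, and test the equation for $v$ with $(1-\theta)\hat v-v_\delta\in H_0^1(\Omega)$. Subtraction yields
$$\|\hat v-v\|_1^2\le B\Big(\|v-v_\delta\|_1+\|\theta\hat v\|_1+\int(\omega^2-1)v_\delta^2\Big).\qquad\square$$

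The potential $\omega^2-1$ is only a device of the proof. Define $\mathcal Dv=(\omega v,\nabla v)$ and
$$\mathcal A(t,z)=\Big(\omega^{-1}\big[\tilde h(\tilde g+t/\omega)-\tilde f\big]+(1-\omega^{-2})t,\ \ a(z+b)\Big).$$
Then (5) reads $\mathcal D^*\mathcal A(\mathcal D\hat v)=0$. On $L^2$, the map $\mathcal A$ is $\Lambda$-Lipschitz and strongly monotone with constant $1/\Lambda$.

### 3.2. A preconditioner built from random slices

In this subsection $\omega\ge1$ is any bounded measurable function, and all constants are absolute. Let $V$ be a standard Gaussian $d\times m$ matrix, $m\ge15$. Put
$$A_0=-\Delta,\qquad A_0'=-\frac1m\sum_{s=1}^m(Ve_s\cdot\nabla)^2,\qquad\mathcal E=A_0'-A_0 .$$
Thus $A_0'$ acts only along the slices parallel to the range of $V$. For $\varphi=(\varphi_i)_{i\ge0}\in\ell^2(L^2)$, define
$$A=A_0+\omega^2,\qquad P_t=e^{-tA_0},\qquad R_i=(4^i+A)^{-1},\qquad S\varphi=\sum_i2^iR_i\varphi_i .$$
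Primes denote the same objects built from $A_0'$. Write $\|v\|_A=\|A^{1/2}v\|=\|\mathcal Dv\|$.

We want to show that $\bar S=\mathbb ES'$ is close to $S$. Estimating each scale separately would lose a factor that grows with the number of scales. The next two lemmas use positivity to avoid this loss.

**Lemma 2.** Put $\mu_l=2^l(\varphi_l-\omega^2R_l\varphi_l)$ and $F_t=\sum_le^{-4^lt}P_{t/2}|\mu_l|$. Then
$$2^lR_l\varphi_l=\int_0^\infty e^{-4^lt}P_t\mu_l\,dt,\qquad \int_0^\infty\|F_t\|^2dt\le C\|\varphi\|^2 .$$
The same holds for the primed operators.

***Proof*** The identity is the resolvent equation. For the inequality, we may assume that $\varphi$ has finitely many nonzero terms. Put $G_l=(4^l+A_0)^{-1}$. Both $G_l$ and $R_l$ preserve positivity, and $G_l\omega^2R_l=G_l-R_l$. Hence $G_l|\mu_l|\le2^{l+1}G_l|\varphi_l|$. With $\nu_l=\sum_{i\le l}|\mu_i|$,
$$X:=\int_0^\infty\|F_t\|^2dt\le2\sum_{i\le l}\langle|\mu_i|,G_l|\mu_l|\rangle\le4\sum_l\langle2^lG_l\nu_l,|\varphi_l|\rangle .$$
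We have $\|G_l\nu_l\|\le4\|G_{l+1}\nu_l\|$, and pointwise $G_{l+1}\nu_l\le\int_0^\infty e^{-4^lt}F_t\,dt$. The Laplace transform is bounded on $L^2(0,\infty)$, and that of $\|F_t\|$ is decreasing. So $\sum_l4^l\|G_l\nu_l\|^2\le CX$, and therefore $X\le CX^{1/2}\|\varphi\|$. $\square$

**Lemma 3.** Let $f_l$ be finitely many smooth functions with all derivatives in $L^2$, and put $F=\sum_l|f_l|$. For a random operator $T$, write $[T]^2=\mathbb E\|\sup_i|T\sum_{l\le i}f_l|\|^2$. Then
$$[\mathcal EP_t]\le\frac{C}{t\sqrt m}\|F\|,\qquad[\mathcal EP_s']\le\frac Cs\|F\| .$$

***Proof*** We use hypercontractivity: an element $Y$ of the $n$-th Wiener chaos satisfies $\|Y\|_{L^q}\le(q-1)^{n/2}\|Y\|_{L^2}$ for $q\ge2$ [14].

Suppose that a linear contraction $T$ maps some $L^2$ space into the $n$-th chaos, $n\ge1$. Put $Y_i=T\sum_{l\le i}f_l$ and $t_i=\|\sum_{l\le i}|f_l|\|_{L^2}^2$. For $q=2+1/n$ we get $\|Y_i-Y_j\|_{L^q}\le2|t_i-t_j|^{1/2}$. Chaining over dyadic subintervals of $[0,\|F\|_{L^2}^2]$ gives
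$$\big\|\sup_i|Y_i|\big\|_{L^2}\le C\sum_{k\ge0}2^{k/q-k/2}\|F\|_{L^2}\le Cn\|F\|_{L^2}. \tag{6}$$

Fix $x$. As a function of $V$, the value $\mathcal EP_tf(x)$ lies in the second chaos and has variance $\frac2m|D^2P_tf(x)|^2_{\rm HS}$. Bessel's inequality for Hermite polynomials bounds this by $Cm^{-1}t^{-2}P_t(f^2)(x)$. Apply (6) and integrate in $x$ to obtain the first estimate.

For the second, put $f^r(\xi)=f(x+\sqrt{2sr}\,\xi)$. Then $P_s'f(x)=\mathbb E_{r,\theta}f^r(V\theta)$, where $r\sim\chi_m^2/m$ and $\theta$ is uniform on $S^{m-1}$. Let $\mathsf N=-\Delta_\xi+\xi\cdot\nabla_\xi$, which equals $n$ on the $n$-th chaos. We have
$$s(A_0f)^r=\frac{\mathsf Nf^r}{2r}-\partial_rf^r,\qquad sA_0'P_s'f(x)=-\mathbb E_{r,\theta}[r\partial_rf^r(V\theta)].$$
Subtracting and integrating by parts in $r$ gives
$$s\,\mathcal EP_s'f(x)=\mathbb E_{r,\theta}\Big[\frac1r\Big(1-\frac m2(1-r)^2-\frac{\mathsf N}2\Big)f^r(V\theta)\Big].$$
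Here $\mathbb E[r^{-1}(1+m(1-r)^2)]\le C$.

By Mehler's formula, $f\mapsto\mathbb E_\theta f(V\theta)$ maps the $n$-th chaos into the $n$-th chaos with squared norm $\mathbb E\theta_1^n$. This vanishes for odd $n$. For even $n\ge2$ it equals $\prod_{0\le j<n/2}\frac{2j+1}{m+2j}\le Cn^{-7}$. Apply (6) to each chaos, and use the triangle inequality for $n=0$. Since $\sum n^2n^{-7/2}<\infty$, integration in $x$ and $r$ finishes the proof. $\square$

**Lemma 4.** There is an absolute constant $m$ such that $\mathcal P=\mathcal D\bar S\bar S^*\mathcal D^*$ satisfies $c\le\mathcal P\le C$ on the range of $\mathcal D$, for all $d$ and $\omega$.

***Proof*** The sum $\sum_i4^is/(4^i+s)^2$ is bounded above and below for $s\ge1$. So $S$ is bounded into $(H^1,\|\cdot\|_A)$ and has a bounded right inverse. It suffices to prove
$$\|(\bar S-S)\varphi\|_A\le Cm^{-1/4}\|\varphi\|$$
for finitely supported $\varphi$.

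The symbol of $A_0'$ is that of $A_0$ times a variable $r\sim\chi_m^2/m$, and $\mathbb Er^{-1}\le2$. Cauchy–Schwarz at each frequency therefore gives
$$\|\mathbb Ee\|_A^2\le2\,\mathbb E\|e\|_{A'}^2 \tag{7}$$
for any random function $e$.

Take $e=(S'-S)\varphi=-\sum_lR_l'\mathcal Ev_l$, where $v_l=2^lR_l\varphi_l$. Put $\psi_i=3\cdot2^iR'_{i+1}A'e$ and $u_i=2^iR_i'\psi_i$. Then $\|\psi\|\le C\|e\|_{A'}$ and $R_l'A'e=\sum_{i\ge l}u_i$. Hence
$$\|e\|_{A'}^2=-\sum_{l\le i}\langle u_i,\mathcal Ev_l\rangle .$$

Represent $v_l$ and $u_i$ by Lemma 2, with majorants $F_t$ and $F_s'$. Split each heat operator into two halves. This gives
$$\|e\|_{A'}^2\le\iint\Big\langle F_s',\ \sup_i\Big|P'_{s/2}\mathcal EP_{t/2}\sum_{l\le i}e^{-4^lt}P_{t/2}\mu_l\Big|\Big\rangle\,ds\,dt .$$
The heat operators are positive contractions that commute with each other and with $\mathcal E$. So either estimate of Lemma 3 applies, and
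$$\mathbb E\|e\|_{A'}^2\le C\iint\min\Big(\frac1{t\sqrt m},\frac1s\Big)\big(\mathbb E\|F_s'\|^2\big)^{1/2}\|F_t\|\,ds\,dt .$$
Schur's test with the function $t^{-1/2}$ bounds this kernel on $L^2(0,\infty)$ by $4m^{-1/4}$. Lemma 2 now gives $(\mathbb E\|e\|_{A'}^2)^{1/2}\le Cm^{-1/4}\|\varphi\|$, and (7) concludes the proof. $\square$

Fix this $m$ and the network $\omega$ of Lemma 1. For a small $\tau=\tau(\Lambda)$, the iteration
$$Z_0=0,\qquad Z_{n+1}=Z_n-\tau\mathcal P\mathcal A(Z_n) \tag{8}$$
is a contraction on the range of $\mathcal D$, in the norm induced by $\mathcal P^{-1}$. Thus $\|Z_n-\mathcal D\hat v\|\le Be^{-cn}$.

By the resolvent equation and (7), $\mathcal P$ depends on $\omega\in L^\infty$ with a polynomial Lipschitz constant. Comparing translates therefore gives
$$\|\nabla\mathcal PZ\|+\|\nabla\mathcal A(Z)\|\le C\|\nabla Z\|+B(1+\|Z\|). \tag{9}$$
So all fields in the first $O(\log(L/\varepsilon))$ iterations have polynomial $H^1$ norms.

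### 3.3. A local form of the slice operators

Let $\mathbb R^M$ act on a Hilbert space $\mathcal H$ by a continuous unitary group $\tau_y$. Here $M\ge M_0$ is a power of two, and $M_0$ is a large absolute power of two. Fix a number of scales $J$ and a dyadic step $\kappa\le2^{-J}M^{-1/2}$. Let $\omega$ be a self-adjoint operator with $1\le\omega\le1/\kappa$.

Let $F=(\eta,V)$ be a uniform orthonormal frame of $1+m$ vectors in $\mathbb R^M$. Put
$$\partial_\xi=(\tau_{\kappa\xi}-1)/\kappa,\qquad\alpha^2=\frac1m\sum_s\partial_{Ve_s}^*\partial_{Ve_s},\qquad\beta^2=\partial_\eta^*\partial_\eta,\qquad A^V=\alpha^2+\omega^2 .$$

We replace resolvents by polynomials. For an integer $K\ge1$ and $0\le i<J$, let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $n=K2^{-i}/\kappa$. Define
$$r_i(s)=\frac{4^i}{s}\,\frac{1-\mathrm{Ch}(1-s\kappa^2/4)}{\mathrm{Ch}(1+4^i\kappa^2/4)-1},\qquad p_i(s)=\frac{1-r_i(s)}{4^i+s}.$$
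Since $r_i(-4^i)=1$, the function $p_i$ is a polynomial. We have $|1-\mathrm{Ch}(1-x)|\le\min(2,n^2x)$ on $[0,2]$, and $\mathrm{Ch}(1+4^i\kappa^2/4)\ge\cosh(cK)$. Hence
$$|r_i(s)|\le\frac CK\,\frac{4^i}{4^i+s}\qquad(0\le s\le8/\kappa^2). \tag{10}$$

For $\varphi\in\mathcal H^J$, put $u_i=2^ip_i(A^V)\varphi_i$ and
$$\Theta_K^F\varphi=\Big(\omega\sum_iu_i,\ \ \partial_\eta\sum_i(4^i+\alpha^2)\,p_i(\alpha^2+\beta^2/K^2)\,u_i\Big).$$
The $i$-th term uses only translations of length at most $CK2^{-i}$ in the span of $F$. We also set $\Theta_\infty^F\varphi=(\omega,\partial_\eta)\sum_i2^i(4^i+A^V)^{-1}\varphi_i$.

For $Z=(t,z)\in\mathcal H\times\mathcal H^M$, with $\|Z\|^2=\|t\|^2+\mathbb E\|z\cdot\eta\|^2$, define
$$\mathcal S_K\varphi=\mathbb E[\Theta_K^F\varphi\mid\eta],\qquad\mathcal R_KZ=\mathbb E\,\Theta_K^{F*}(t,z\cdot\eta).$$
Norms of random elements are mean-square norms. Let $H$ be a uniform random subspace of dimension $M/2$. A superscript $H$ means that the frame is drawn uniformly in $H$, conditionally on $H$.

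**Lemma 5.** For deterministic $\varphi$ and $Z$, the following hold.

(a) $\|\Theta_K^F\|\le CK$.

(b) $\|\mathcal S_K-\mathcal S_\infty\|+\|\mathcal R_K-\mathcal R_\infty\|\le C/K$. In particular, all these operators have norm at most $C$.

(c) If $\delta_i$ is a rotation-invariant random vector with $|\delta_i|\le2^{1-i}M^{-1/2}$, then
$$\sum_i\|(\tau_{\delta_i}-1)(\mathcal R_KZ)_i\|^2\le CK^2M^{-1/2}\|Z\|^2 .$$

(d) $\|\mathcal S_K^H-\mathcal S_K\|+\|\mathcal R_K^H-\mathcal R_K\|\le CKM^{-1/2}$.

***Proof*** Diagonalize the action, so that $\tau_y$ is multiplication by $e^{i\lambda\cdot y}$. Put $\mu^2=\alpha^2+\beta^2/K^2$.

(a) The function $\Psi=\alpha|\sum u_i|+(\sum4^i|u_i|^2)^{1/2}$ depends on $F$ only through $V$. The spectral theorem for $A^V$ gives $\|\Psi\|+\|\omega\sum u_i\|\le C\|\varphi\|$. By (10),
$$\mathsf m_i:=(4^i+\alpha^2)p_i(\mu^2)=\frac{\alpha^2}{\mu^2}+\Big(\frac{\beta^2}{K^2\mu^2}+O(K^{-1})\Big)\frac{4^i}{4^i+\mu^2}.$$
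Cauchy–Schwarz gives $\sum_i4^i|u_i|/(4^i+\mu^2)\le C\Psi/\mu$. Consequently
$$\beta\Big|\sum\mathsf m_iu_i\Big|\le CK\Psi,\qquad\beta\Big|\sum(\mathsf m_i-1)u_i\Big|\le\frac CK\Big(1+\frac\beta\alpha\Big)^2\Psi . \tag{11}$$
The first inequality proves (a).

(b) Fix $\lambda\ne0$. Put $\sigma=\min(|\lambda|/\sqrt M,1/\kappa)$, and let $\vartheta$ be the angle between $\lambda$ and $\eta$. Given $\eta$, the vector $\sqrt M\,V^T\lambda/(|\lambda|\sin\vartheta)$ has density at most $Ce^{-|\cdot|^2/4}$. Also $\alpha\ge c\operatorname{dist}(V^T\lambda,2\pi\kappa^{-1}\mathbb Z^m)$. Hence
$$\mathbb P(\alpha<r\sigma\sin\vartheta\mid\eta)\le Cr^m . \tag{12}$$
It follows that
$$\mathbb E[(1+\beta/\alpha)^4\mid\eta]\le k(\eta):=C(1+\sqrt M|\cos\vartheta|)^4\sin^{-4}\vartheta,\qquad\mathbb E[k(\eta)\mid V]\le C .$$
For every $\Psi=\Psi(V)\ge0$ we therefore have
$$\mathbb E\big(\mathbb E[(1+\beta/\alpha)^2\Psi\mid\eta]\big)^2\le\mathbb E[k(\eta)\Psi^2]\le C\,\mathbb E\Psi^2 .$$
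Apply this to the second inequality in (11). Apply it also to the error made by replacing $p_i(A^V)$ with the resolvent, whose majorant $\Psi$ has norm at most $C\|\varphi\|/K$ by (10). This proves (b) for $\mathcal S$, and the case of $\mathcal R$ follows by duality.

(c) By the Löwner–Heinz inequality, $\|(A^V)^{-1/4}\alpha^{1/2}\|\le1$. Moreover $\sum_i2^is^{3/2}/(4^i+s)^2\le C$. So the proof of (a) remains valid when $\varphi_i$ is replaced by $2^{-i/2}\alpha^{1/2}\varphi_i$. By duality, $\psi=\Theta_K^{F*}(t,z\cdot\eta)$ satisfies
$$\mathbb E\sum_i2^{-i}\|\alpha^{1/2}\psi_i\|^2\le CK^2\|Z\|^2 .$$
By (12), $\sigma|\mathbb E\psi_i|^2\le\mathbb E[\sigma/\alpha]\,\mathbb E[\alpha|\psi_i|^2]\le C\,\mathbb E[\alpha|\psi_i|^2]$. Finally, $\mathbb E|e^{i\lambda\cdot\delta_i}-1|^2\le C2^{-i}M^{-1/2}\sigma$ by the choice of $\kappa$.

(d) Draw $n\ge cM$ independent uniform frames whose total number of vectors is at most $M/2$. Complete their span uniformly to a subspace $H$ of dimension $M/2$. Given $H$, each frame is uniform in $H$. For any Hilbert-valued function $\Phi$ of the frame, its average in $H$ is thus $\mathbb E[\frac1n\sum_j\Phi(F_j)\mid H]$. This has variance at most $\mathbb E\|\Phi\|^2/n$. Together with (a), this proves the claim for $\mathcal R$. For $\mathcal S$, condition on $\eta$ and argue in $\eta^\perp$. $\square$

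We shall also use the *Gaussian case*, in which $\mathcal H=L^2(\mathbb R^d)$ and $F$ consists of independent standard Gaussian vectors. Let $\Xi$ be a standard Gaussian $d\times M$ matrix. Parts (a)–(c) hold with shifts $\Xi\delta_i$, by the same proof with $\sigma=\min(|\lambda|,1/\kappa)$ and without the factor $\sin\vartheta$. Part (d) holds with frames in $H$ replaced by the images under $\Xi$ of orthonormal frames. Indeed, mutually orthogonal frames have independent Gaussian images.

### 3.4. Networks with shared evaluations

Sampling the $J$ scales independently would multiply the network size by $J$ at each iteration. We avoid this by letting nearby points share their coarse-scale evaluations.

Let $D$ be a large power of two, $\kappa\le2^{-J}D^{-1/2}$, and $\Xi$ a standard Gaussian $d\times D$ matrix. Put $s_r=2^{-\lceil\log_2r\rceil}$ and $Q=\prod_{r\le D}[0,s_r)$, so that $\operatorname{diam}Q\le2$. The *level-$j$ cells* are the cells of the grid generated by $2^{-j}Q$. If a finite set $Y\subset\mathbb R^D$ meets $\mathcal N_j(Y)$ of them, its weight is
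$$W(Y)=\sum_{j\ge0}2^{-pj}\mathcal N_j(Y),\qquad p=2m+3 .$$

A *scheme* is an $\mathbb R^2$-valued function $X(x,\Xi,y)$ of $y\in Q$, which may also depend on an independent random seed. It is extended to all $y$ by
$$X(x,\Xi,y+n)=X(x+\Xi n,\Xi,y),\qquad n\in\textstyle\prod_rs_r\mathbb Z. \tag{13}$$
Its norm is given by $\|X\|^2=\mathbb E\int|X|^2$, with $y$ uniform in $Q$. We say that $\operatorname{cost}X\le N$ if, for every finite $Y$, the functions $X(\cdot,\Xi,y)$, $y\in Y$, are outputs of one network of expected size at most $NW(Y)$.

A field $Z=(t,z)$ on $\mathbb R^d$ defines the scheme $Z^\sharp=(t,z\cdot\Xi e_1)(x+\Xi y)$, whose cost may be infinite.

**Lemma 6.** Let $\mathcal T$ be $\mathcal A$ or $\mathcal P$. There are random maps $T_M$ of schemes, $M=M_0,2M_0,\dots,D$, with the following properties.

(a) $\|T_MX-T_M\tilde X\|\le CM^{-1/32}\|X-\tilde X\|$ and $\|T_M0\|\le BM^{-1/32}$.

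(b) After a change of norm at most $(1+\|X\|)$ times a negligible quantity,
$$\operatorname{cost}T_MX\le CM^{4p+2}(\operatorname{cost}X+N_0),$$
where $N_0$ is polynomial.

(c) If $\|Z\|_1\le B$, then $\|\sum_M\mathbb E_{\rm seed}T_MZ^\sharp-(\mathcal TZ)^\sharp\|$ is negligible.

***Proof*** *Step 1: symmetrization.* Write $y=(y',y'')$ with $y'\in\mathbb R^M$. Let $\mathcal H$ be the space of square-integrable scalar functions of $(x,\Xi,y)$ and of the seeds, satisfying (13) for $n\in\mathbb Z^M$. In its norm, $y'$ ranges over $[0,1)^M$ and $y''$ over the remaining sides of $Q$. Translations in $y'$ are unitary on $\mathcal H$, and $\omega$ acts as multiplication by $\omega(x+\Xi y)$.

Given $X=(t,z_1)$, define $z_r$ by exchanging coordinates $1$ and $r$ in both $y$ and $\Xi$. Then $\mathbf X=(t,z_1,\dots,z_M)$ has norm $\|X\|$ in the sense of Section 3.3.

Choose $U\in O(M)$ and $y_0\in[0,1)^M$ uniformly, and put $\eta=Ue_1$ and $H=U\mathbb R^{M/2}$. We shall define $T_MX(x,\Xi,y)$ by evaluating an element of $\mathcal H^2$ at
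$$(x-\Xi U^Ty_0,\ \ \Xi U^T,\ \ Uy+y_0). \tag{14}$$
This substitution preserves $x+\Xi y$. For fixed $U$ and $y'$, it is an isometry after averaging over $y_0$.

As a last step, we replace $y$ by a point $\pi y$ in the same cell of level $\log_2(1/\kappa)$. Its remaining binary digits are those of an independent uniform point, which is part of the seed. This also preserves norms.

*Step 2: the map $\mathcal A$.* Put $\zeta=z+(\Xi^Tb)_{r\le M}$, with all data evaluated at $x+\Xi y$. Write $|\zeta|_H^2=|\operatorname{proj}_H\zeta|^2/\dim H$. For $M>M_0$, the element to be evaluated is
$$\Big(0,\ \big[\rho(|\zeta|_{\mathbb R^M})-\rho(|\zeta|_H)\big]\,\zeta\cdot\eta\Big).$$
For $M=M_0$, omit the $H$ term and include the scalar component of $\mathcal A$.

The derivative of $\rho(|\zeta|_H)\zeta\cdot\eta$ in a direction $e$ is
$$\rho(s)\,e\cdot\eta+s\rho'(s)\,s^{-2}\langle\zeta,e\rangle_H\,\zeta\cdot\eta,\qquad s=|\zeta|_H .$$
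By (i), $\rho$ and $s\rho'$ are bounded Lipschitz functions of $\log s$. Suppose that $|\zeta|_{\mathbb R^M}=|e|_{\mathbb R^M}=1$. Moments of the beta distribution, together with polarization, give two facts in $L^{16}(dU)$:

- $\zeta\cdot\eta$, $e\cdot\eta$ and $|\zeta|_H^{-2}$ are $O(1)$;
- $\log|\zeta|_H$ and $\langle\zeta,e\rangle_H-\langle\zeta,e\rangle_{\mathbb R^M}$ are $O(M^{-1/2})$.

Scaling, Hölder's inequality and integration along a segment prove (a).

On $Z^\sharp$, the expectations telescope to the term with all $D$ directions. That term differs from $\mathcal A(Z)^\sharp$ by at most $B(D^{-1/2}+\kappa)$, which proves (c).

*Step 3: the map $\mathcal P$.* Let $y^*$ be uniform in $Q$. Define the *anchor* $\pi_i^Ny$ as follows. In coordinate $r$, keep the dyadic interval of length $2^{-i}\min(s_r,1/N)$ containing $y_r$, and take the remaining digits from $y_r^*$. The anchor is uniform in $Q$ and lies in the level-$i$ cell of $y$. Its coordinates beyond $M$ agree for $N=M$ and $N=M/2$.

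Let $\Pi''$ substitute these coordinates for $y''$ in the $i$-th entry of $\varphi\in\mathcal H^J$. It is an isometry that commutes with translations in $y'$. Put
$$(\Pi_N\varphi)_i=\tau_{\delta_i}(\Pi''\varphi)_i,\qquad\delta_i=U(\pi_i^Ny-y)',$$
where $y$ in $\delta_i$ is the fixed outer argument. With $K=\lceil M^{1/32}\rceil$ and $K'=\lceil(M/2)^{1/32}\rceil$, consider
$$\mathcal S_K\Pi_M\mathcal R_{K^2}\mathbf X-\mathcal S_{K'}^H\Pi_{M/2}\mathcal R_{K'^2}^H\mathbf X, \tag{15}$$
omitting the second term when $M=M_0$. Each term is an expectation over two independent frames. We define $T_MX$ by replacing each expectation with an average of $M$ independent samples. By Lemma 5(a), this changes (15) by at most $CK^3M^{-1/2}\|X\|$.

The element $\varphi=\mathcal R_{K^2}\mathbf X$ does not depend on $U$. By Lemma 5(b)–(d), the arguments of $\mathcal S_K$ and $\mathcal S_{K'}^H$ in (15) are both within $C(K^{-2}+K^2M^{-1/4})\|X\|$ of $\Pi''\varphi$. Replacing them by $\Pi''\varphi$ costs a further factor $CK$. Parts (b) and (d) then apply to $\Pi''\varphi$, which is also independent of $U$. So (15) has norm at most $C(K^{-1}+K^3M^{-1/4})\|X\|$, which proves (a).

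*Step 4: consistency for $\mathcal P$.* On $Z^\sharp$, the expectations telescope to the first term of (15) with $M=D$. Repeat Step 3 in the Gaussian case of Lemma 5. Up to an error $BD^{-1/32}$, this term equals $(\omega,\partial_{\Xi e_1})w_\kappa$ at $x+\Xi\pi y$, where
$$w_\kappa=\sum_{i<J}4^i\big(\mathbb E(4^i+A^V)^{-1}\big)^2r_\kappa,\qquad r_\kappa=\omega t+\mathbb E\,\partial_\eta^*(z\cdot\eta).$$
Compare it with $w_0=\sum_{i<J}4^i(\mathbb ER_i')^2r$, where $r=\mathcal D^*Z$. We have $\|\mathcal PZ-\mathcal Dw_0\|\le C2^{-J}\|r\|$, and we fix $J$ accordingly.

All the operators involved are uniformly bounded, so we may mollify $z$ and assume $\|z\|_{H^2}\le B$. Then $\|r_\kappa-r\|\le B\kappa$ and $\|r\|_1\le B$. Since $\omega$ is Lipschitz, $R_i'$ and $A_0'R_i'=1-(4^i+\omega^2)R_i'$ have polynomial norms on $H^1$. The symbol of $A_0'-\alpha^2$ is at most $C\kappa|V||\lambda|$ times that of $A_0'$. The resolvent equation therefore gives $\|w_\kappa-w_0\|\le B\kappa$.

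Cauchy–Schwarz as in (7), using the Gaussian case of (12), gives $\|\sigma^2w_\kappa\|+\|w_0\|_{H^2}\le B$. By interpolation, $\|\sigma(w_\kappa-w_0)\|\le B\kappa^{1/2}$. Since $\mathbb E\beta^2\le4\sigma^2$, the derivatives also differ by at most $B\kappa^{1/2}$. By (9), replacing $y$ with $\pi y$ costs $B\kappa$. This proves (c).

*Step 5: cost.* The weight is additive over level-zero cells, so let $Y\subset Q$. Passing to $\pi Y$ does not increase $W$, and leaves at most $\kappa^{-p}W(Y)$ points.

At each point, the new operations have polynomial size. For $\mathcal P$, they are sums and products on a grid of dimension $2m+2$. For $\mathcal A$, we replace $1/\omega$ and $s\mapsto\rho(\sqrt s)$ by piecewise linear approximations. The last condition in (i) gives a uniformly negligible error with polynomially many knots.

It remains to count the evaluations of $X$. For one sample and one component, they lie, up to a permutation of coordinates, in
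$$Y^+=y_0+\bigcup_{i<J}\big(U\pi_i^NY+\mathcal B_i\big),\qquad N\in\{M,M/2\}.$$
Here $\mathcal B_i$ is a finite subset of a ball of radius $CM2^{-i}$ in a subspace of $\mathbb R^M$ of dimension at most $p-1$.

Call a set *$j$-small* if its $y'$ part has diameter at most $2^{-j}M^{-2}$ and its $y''$ part lies in one level-$j$ cell. After the shift by $y_0$, such a set meets at most $(1+1/M)^M\le3$ cells of level $j$ on average.

Choose $k$ so that $2^k$ is a sufficiently large constant multiple of $M^3$. The terms with $i\ge j+k$ are covered by $\mathcal N_{j+k}(Y)$ sets that are $j$-small. For $i<j+k$, there are at most $\mathcal N_{i+\log_2M}(Y)$ anchors, and each needs at most $C2^{(p-1)(j+k-i)}$ such sets. Therefore
$$\mathbb EW(Y^+)\le C\sum_j2^{-pj}\Big(\mathcal N_{j+k}(Y)+\sum_{i<j+k}2^{(p-1)(j+k-i)}\mathcal N_{i+\log_2M}(Y)\Big)\le CM^{4p}W(Y).$$
The same bound covers the set $y_0+UY$ used for $\mathcal A$. The matrix $\Xi U^T$ is Gaussian and independent of these sets, so the cost bound for $X$ applies. There are $O(M)$ components and $O(M)$ samples, which proves (b). $\square$

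**Lemma 7.** There is a network of polynomial size whose $L^2$ distance from $\hat v$ is negligible.

***Proof*** Let $B$ bound the norms of all fields in (8) and the constant in Lemma 6(a). Put $q=64(4p+3)$. Suppose that one of these fields $Z$ has schemes $X_k$, $0\le k\le k_0$, with $X_0=0$ and
$$\|X_k-Z^\sharp\|\le B2^{-k},\qquad\operatorname{cost}X_k\le N2^{qk},\qquad N\ge N_0. \tag{16}$$
We claim that $\mathcal TZ$ satisfies (16) with $CN$ and $k_0-k_1$ in place of $N$ and $k_0$, for a constant $k_1$.

Put $k_M=k+k_1-\lceil\frac1{64}\log_2M\rceil$ and
$$X=\sum_{M}\ \sum_{0\le l\le k_M}\operatorname{Avg}_{16^{k_M-l}}\big(T_MX_l-T_MX_{l-1}\big).$$
Here $\operatorname{Avg}_n$ averages $n$ independent draws of all seeds, and $T_MX_{-1}$ means $0$.

The expectations telescope in $l$. By Lemma 6(a), the bias and sampling error belonging to $M$ are at most $CBM^{-1/32}2^{-k_M}$. This remains true when $k_M<0$ and the inner sum is empty. Summing over $M$ and using (c), the total error is $CB2^{-k-k_1}$ plus a negligible term. For a suitable $k_1$, it is at most $B2^{-k}$. By (b),
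$$\operatorname{cost}X\le CN2^{q(k+k_1)}\sum_MM^{4p+2-q/64}\le CN2^{qk}.$$
This proves the claim. The linear combination in (8) is handled directly.

The required number $n$ of iterations is $O(\log(L/\varepsilon))$. Start from $Z_0=0$, with $k_0=O(\log(L/\varepsilon))$ large enough to absorb the loss of $k_1$ at each step. By (9), polynomial choices of $2^J$, $D$ and $1/\kappa$ make all negligible terms smaller than $2^{-k_0-1}$. We obtain a scheme for $Z_n$ with the required accuracy and with polynomial cost $C^nN_02^{qk_0}$.

Since $W(\{y\})\le2$, Markov's inequality provides $y$, $\Xi$ and a seed for which the size is polynomial and the error is negligible. Translate this network by $-\Xi y$, and multiply its first output by an approximation of $1/\omega$. $\square$

### 3.5. The main theorem

**Theorem 1.** Assume (i)–(iv), and let $u$ solve (1). There is $C=C(\Lambda)$ such that, for every $\varepsilon\in(0,1)$, there are bounded networks $N_1$ and $N$, with size and Lipschitz constant at most $(L/\varepsilon)^C$, satisfying
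$$\|u-g-N_1\|_1\le\varepsilon,\qquad\|u-g-\ell N\|_1\le\varepsilon .$$
Moreover $\ell N\in H_0^1(\Omega)$, so $g+\ell N$ has exactly the prescribed boundary values.

***Proof*** Clip the network of Lemma 7 at $\pm\|\hat v\|_\infty$ and call it $\tilde v$. Put $\delta=\|\tilde v-\hat v\|$.

Take a uniformly shifted cubic grid of side $t$, together with its translates by $\frac{jt}{d+1}(1,\dots,1)$, $0\le j\le d$. Each coordinate of $x$ is closer than $t/(2d+2)$ to a face of at most one of these grids. So some grid has all its faces at distance at least $t/(2d+2)$ from $x$.

Let $\theta_j$ be the piecewise linear function of the distance to the faces of grid $j$ that rises from $0$ at $t/(4d+4)$ to $1$ at $t/(2d+2)$. The functions $\phi_j=\theta_j\prod_{i<j}(1-\theta_i)$ form a partition of unity. Let $c_j(x)$ be the center of the cube of grid $j$ containing $x$, and let $\nabla_t$ be the forward difference gradient. Define
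$$\tilde N(x)=\sum_j\phi_j(x)\big[\tilde v(c_j)+\nabla_t\tilde v(c_j)\cdot(x-c_j)\big].$$

The law of $c_j(x)-x$ does not depend on $x$. Taylor's formula therefore gives
$$\big(\mathbb E\|\tilde N-\hat v\|_1^2\big)^{1/2}\le Cd^C\big(\delta/t+t\|\hat v\|_{H^2}\big).$$
This is negligible if $t$ is chosen before $\delta$. Fix a shift for which the bound holds.

On $[-L-1,L+1]^d$, and wherever $\phi_j\ne0$, the map $c_j$ agrees with a continuous piecewise linear staircase of polynomial size. Multiply $\tilde N$ by a network cutoff that equals $1$ on $[-L,L]^d$ and vanishes outside the larger cube. The result is a network $N_1$ of polynomial size and Lipschitz constant, with $\|N_1-v\|_1$ negligible. Its supremum is bounded independently of this accuracy.

For the second assertion, put $q(s)=\sum_{k<n}(1-s)^k$, so that $sq(s)=1-(1-s)^n$. Lemma 1(a), with $\delta=1/n$, gives
$$\|v-\ell q(\ell)v\|_1\le Bn^{-\gamma}.$$
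Fix a polynomial $n$ that makes this at most $\varepsilon/4$. Let $N=N_1q(\tilde\ell)$, where $\tilde\ell$ approximates $\ell$ in $H^1$ and is clipped to $[-1/n,2]$. By (2), clipping preserves the approximation. On this interval, $q$, $q'$ and $q''$ are polynomially bounded.

Expand $\nabla(\ell N-\ell q(\ell)v)$. Each term is either a bounded function times a gradient error, or a bounded function that is small in $L^2$ times $\nabla\ell$ or $\nabla v$. All these terms are negligible by (2), which now applies to $v$ as well. Hence $\|v-\ell N\|_1\le\varepsilon/2$. Finally, $\ell N\in H^1_0(\Omega)$ because $N$ is bounded and Lipschitz. $\square$

By uniform convexity, any trial function with the prescribed boundary values and with energy at most that of $g+\ell N$ has error at most $\Lambda\varepsilon$. So the bound also applies to energy minimizers in a trial space containing $g+\ell N$.

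Taking $\ell=w$ removes every geometric hypothesis except one.

**Corollary 1.** Let $\Omega\subset[-L,L]^d$ be any nonempty open set. If the solution $w$ of the linear problem (4) is representable in $H^1$, then so is $u-g$ for every problem (1) satisfying (i)–(iii), with $(L,\Lambda)$ replaced by $(L^C,C)$.

When $1_\Omega$ is representable in $L^2$, this hypothesis is also necessary, up to the values of the constants, because (4) is then itself one of these problems.

## 4. Comparison with other results

Grohs and Herrmann [4] obtain polynomial size for the Poisson equation on convex domains. Beznea et al. [5] cover more general domains and obtain uniform error bounds. Both works use the walk-on-spheres representation, which depends on linearity. Our error is a mean-square error, but it includes the gradient, and the boundary condition holds exactly.

Multilevel Picard methods give polynomial bounds for semilinear heat equations [6], including gradient-dependent ones [7, 8]. There the principal part is linear and there is no boundary. The bounds for $p$-Dirichlet problems in [11] derive their rates from Sobolev regularity of the solution. Theorem 1 assumes no such regularity.

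The closest earlier work is that of Marwah, Lipton, Lu and Risteski [9], which extends the linear analysis of [10]. They treat uniformly convex variational problems on the cube, assuming that the nonlinearity maps Barron norm $b$ to at most $B_Lb^p$. They obtain approximations with Barron norm
$$O\big((dB_L)^{\max\{p\log(1/\varepsilon),\,p^{\log(1/\varepsilon)}\}}\big).$$
Their flux need not be isotropic and their networks are shallow, so their theorem is not contained in ours. For the isotropic equations of [1], Theorem 1 gives a fixed exponent on general open sets.

Several ingredients are borrowed.

- Unrolling a preconditioned iteration follows [9, 10], and the sum over scales follows the multilevel preconditioner of [15].
- Lemma 1(a) adapts the weighted boundary estimates of Davies [13].
- Gaussian averaging of low-dimensional operators is in the spirit of Pisier's treatment of Riesz transforms [16]. Lemma 5(d) uses Hoeffding's block argument for U-statistics [17].
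- The telescoping in Lemma 7 is multilevel Monte Carlo [18], applied recursively as in [6].
- Sharing coarse evaluations is the principle of the fast multipole method [19], and shifted grids are a familiar device in network approximation [20].

We have not found in the literature the geometry-independent slice preconditioner of Lemma 4, or its realization at bounded cost per iteration.

## 5. Examples

Condition (i) holds for the Carreau laws $\rho(s)=\mu_\infty+\mu_0(1+s^2)^{(p-2)/2}$, with $\mu_0,\mu_\infty>0$ and $1\le p<2$. We now verify (iv) for several geometries. In each case $\Lambda$ is independent of $d$, and $L$ is polynomial in $d$ and the stated parameters.

### 5.1. Perforated domains

Suppose that every boundary point has an exterior tangent ball of radius $r\le1$. Put $\varrho=\operatorname{dist}(\cdot,\Omega^c)$ and $\ell=1-e^{-d\varrho/r}$. Then $\ell$ is an infimum of superharmonic radial functions, so it is superharmonic. It also satisfies $1/\ell\le1+|\nabla\ell|/\ell$. Hence $\ell$ is admissible, and it is representable whenever $\varrho$ is.

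For example, take a convex polytope with polynomially many facets. Remove polynomially many cubic arrays of balls or round cylinders, of radius $r$ and period at least $r$. Then $(\varrho+r)^2$ is exactly a network of size polynomial in $d$ and $1/r$, so (iv) holds. The number of holes may be exponential in $d$.

### 5.2. Hypercubes and products of Koch snowflakes

Put $\phi(s)=1-(1-s)^\mu$. On $(0,1)^d$, the length factor of [1] is, up to normalization, $\ell=\prod_j\phi(x_j)\phi(1-x_j)$ with $\mu=2d$. It is a network, and it is superharmonic because it is concave in each variable. Since $\int_0^1\phi^{-1/2}\le1+C/\mu$, we have $\int_\Omega\ell^{-1/4}\le C$. Thus the exponent $\mu$ recommended in [1] gives an admissible length factor.

Now let $\Omega$ be the product of $n$ Koch snowflakes, and let $w_*$ solve (4) on one snowflake. This function is Hölder continuous up to the boundary and smooth inside. Truncating it at a small level and interpolating shows that it is representable. Also $w_*\ge c\operatorname{dist}^2$, and the boundary has dimension $\log_34<3/2$, so $w_*^{-1/4}$ is integrable. The product $\ell=\prod_k\phi(w_*(x_{2k-1},x_{2k}))$, with $\mu=n^4$, is superharmonic and representable. It satisfies $\int_\Omega\ell^{-1/4}\le(1+C/n)^n\le C$, so (iv) holds.

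### 5.3. The minimal surface equation

For a superharmonic length factor, Theorem 1 also holds with $h=0$. Adding a term $\delta^2u$ changes the solution negligibly, by the Poincaré inequality on $[-L,L]^d$. The substitution $\tilde u(y)=\delta u(y/\delta)$ then turns this term into $\tilde u$. It leaves $\rho$ unchanged and changes $L$ only polynomially.

Now take $\rho(s)=(1+s^2)^{-1/2}$ and $f=h=0$. Let $\Omega$ be convex, with $\ell$ and $g$ as above. If $g$ satisfies the bounded slope condition with constant $R$, then the minimal graph exists and $|\nabla u|\le R$ [21]. We may therefore change $\rho$ beyond $R$ so that (i) holds. Theorem 1 gives networks of polynomial size, with an exponent that depends also on $R$.

## 6. Conclusion

For uniformly elliptic, strongly monotone Dirichlet problems of the form (1) with representable data, we have shown that penalty-free trial functions of polynomial size reach any prescribed $H^1$ accuracy. The boundary may be irregular. The only geometric requirement is a representable admissible length factor, and the solution of (4) is always admissible.

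The result concerns approximation. It does not show that gradient-based training finds these networks, and the exponent given by the proof is very large. Degenerate laws such as the $p$-Laplacian, natural boundary conditions and pointwise error bounds are not covered.
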